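# The Exact Sample Cost of Certifying a Reachable-Fisher Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

When subgroup slopes match, a sufficiently positive-definite difference of reachable Fisher matrices forces the signed loss gap upward under small adapter updates. An auditor sees neither matrix, only per-example gradients. How many are needed to certify definiteness? We answer for Gaussian gradients, for every pair of matrices, with the exact constant. Put $\Gamma_c=(F_a-F_b)^{-1}F_c$. For comparable sample sizes $n_a,n_b$ that resolve the weakest single direction, the threshold for reliable certification is

$$
\begin{pmatrix}n_a&0\\0&n_b\end{pmatrix}\succ
\begin{pmatrix}\operatorname{tr}\Gamma_a^2&\operatorname{tr}\Gamma_a\Gamma_b\\ \operatorname{tr}\Gamma_a\Gamma_b&\operatorname{tr}\Gamma_b^2\end{pmatrix}.
$$

Below it no statistic is reliable, even one designed for the true pair. Above it one explicit test succeeds, and that test is valid at every sample size. When no direction dominates, the smallest total budget is asymptotically $\operatorname{tr}(\Gamma_a+\Gamma_b)^2$, which is at least the adapter dimension $d$. Waiting for the empirical difference to become definite can cost nearly $\sqrt d$ times more.

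## 1 Introduction

A certificate helps only if its hypothesis can be checked. Jalal, Deb and Salekin (2026) study parameter-efficient fine-tuning through the *reachable Fisher*, a subgroup's Fisher matrix pulled back to adapter coordinates. Their Theorem 1 and Corollary 1 say when every small horizontal update increases a signed subgroup gap. It suffices that the slopes match and that the reachable-Fisher difference is positive definite by more than the Hessian–Fisher defect.

They also show that a trace cannot verify this hypothesis, and they list finite-sample error for small groups as open. This leaves room for a better statistic. We therefore ask: *how many examples does the best possible audit need to certify that one reachable Fisher dominates another?* Our contributions:

- **We prove a lower bound for every pair of matrices.** Below an explicit threshold, a violation of definiteness can be hidden from every test (Theorem 1).
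- **We attain the bound with the same constant.** The certifier needs no knowledge of the matrices and controls its error in finite samples (Theorem 2, Corollary 1).
- **We derive the consequences for audits.** We find the optimal total budget and its split between groups (Corollary 2), and show that the plug-in check can be polynomially wasteful (Proposition 1).

**Takeaways.** The cost of certification depends only on the generalized eigenvalues of the two matrices. No replacement for the trace can certify definiteness reliably from far fewer examples than the adapter has dimensions. Certification can nevertheless succeed while the empirical difference is still indefinite.

## 2 Related work

**Audits and covariance tests.** Mansouri (2026) gives confidence bounds for the Fisher information retained in subpopulations, and Ajarra and Basu (2026) bound the query cost of fairness audits. Kuriki (1993) tests equality of two covariances against an ordered alternative in fixed dimension, and Li and Chen (2012) test equality in high dimension. Rejecting equality does not certify an ordering. The covariance bounds of Koltchinskii and Lounici (2017) make the empirical difference definite once both samples have size of order $\|\Gamma\|\operatorname{tr}\Gamma$, where $\Gamma=\Gamma_a+\Gamma_b$ is written in coordinates that diagonalize it. Our budget is $\operatorname{tr}\Gamma^2$.

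**Spiked two-sample models.** The closest work concerns covariances that are proportional apart from a few spikes. Their spectral threshold is known (Nadakuditi and Silverstein, 2010; Wang and Yao, 2017), and Johnstone and Onatski (2020) show that eigenvalue tests are not consistent below it. Our threshold reduces to theirs for proportional pairs. For a general limiting spectrum, Jiang, Hou and Hu (2021) determine when a spike separates from the bulk, and our threshold is a finite-sample form of that condition. Dobriban (2017) optimizes linear spectral statistics in the one-sample analogue. We add a converse against all tests for arbitrary pairs, and a matching test that is valid over the whole composite null. Neither assumes a limiting spectrum or bounded conditioning.

**Proof techniques.** Hiding a planted violation to obstruct certification follows Bandeira, Kunisky and Wein (2020), and truncating the second moment follows Perry et al. (2018). Guionnet et al. (2022) study related thresholds under inhomogeneous Wigner noise. Our statistic is a resolvent correction in the spirit of Mestre (2008). We locate the spectral edge with the inequality of Gordon (1985), as Han (2022) does for one sample covariance.

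## 3 The sample cost of definiteness

Proofs are in Appendix A.

### 3.1 Setup and the threshold matrix

**Reachable Fishers.** Fix an adapter with Jacobian $J$ and horizontal subspace $\mathcal H=(\ker J)^\perp\cong\mathbb R^d$. We write $F_a,F_b\succeq0$ for the two reachable Fishers restricted to $\mathcal H$.

**Assumption G (Gaussian rows).** For $c\in\{a,b\}$ the auditor observes a matrix $G_c$ with $n_c$ independent $N(0,F_c)$ rows, and the two samples are independent. Put $N=n_a+n_b$ and $n_{\min}=\min(n_a,n_b)$.

Every pair arises in this way from every adapter. Take unit-variance Gaussian regression that is linear in the full weights, with inputs $J(J^\top J)^+g$ for $g\sim N(0,F_c)$ and labels drawn from the current model. The adapter gradient of the predicted mean is then $g$, and the raw data carry no further information about $F_c$. Both slopes and the defect vanish, so the hypothesis of Jalal et al. is exactly $F_a\succ F_b$.

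**Certifiers.** A *certifier* reads the data and either certifies or abstains. It has *level* $\alpha$ if it certifies with probability at most $\alpha$ for every pair with $F_a\not\succ F_b$. Along a sequence of pairs with $F_a\succ F_b$, certification is *reliable* if the levels tend to 0 and the probabilities of certifying tend to 1.

**Contrasts.** When $F_a+F_b\succ0$, the *contrasts* $\gamma_1\le\dots\le\gamma_d$ are the eigenvalues of $(F_a+F_b)^{-1}(F_a-F_b)$. They lie in $[-1,1]$, and $F_a\succ F_b$ means $\gamma_1>0$. In that case put

$$
\nu_i=1/\gamma_i,\qquad a_i=(\nu_i+1)/2,\qquad b_i=(\nu_i-1)/2 .
$$

The $a_i$ and $b_i$ are the eigenvalues of $\Gamma_a$ and $\Gamma_b$ in a common eigenbasis. Define

$$
\mathcal T=\sum_{i=1}^d\begin{pmatrix}a_i^2&a_ib_i\\a_ib_i&b_i^2\end{pmatrix},\qquad
\mathcal N=\operatorname{diag}(n_a,n_b),\qquad
\rho=\lambda_{\max}\big(\mathcal N^{-1/2}\mathcal T\mathcal N^{-1/2}\big).
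$$

The inequality in the abstract is $\rho<1$. None of these quantities depends on the adapter coordinates.

### 3.2 Two questions: impossibility and attainability

**Theorem 1 (No certifier below the threshold).** *Let $F_a\succ F_b$ and $0<\delta\le1$. Suppose $\rho\ge1+\delta$ and $n_{\min}\gamma_1^2\ge128/\delta^2$. Then every certifier of level at most $1/4$ abstains at this pair with probability at least $\delta^2/576$.*

The certifier may depend on the pair. The bound also holds for any larger model that contains Assumption G.

**Theorem 2 (One certifier above the threshold).** *For $\alpha\in(0,1)$, the certifier of Section 4 has the following properties.*

*(i) It has level $\alpha$ for all $d,n_a,n_b$.*

*(ii) If $F_a\succ F_b$, $\rho\le1-\delta$ and $n_{\min}\ge\delta N$ for some $\delta>0$, it abstains with probability at most $C_\delta/(\alpha N\gamma_1^2)$, where $C_\delta$ depends only on $\delta$.*

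Both theorems are informative when $N\gamma_1^2$ is large. This is the cost of checking the weakest direction even if that direction were known, and it is itself necessary.

**Corollary 1 (Sharp threshold).** *Consider any sequence of dimensions and pairs $F_a\succ F_b$, with $N\to\infty$ and $n_{\min}/N$ bounded away from zero. Reliable certification is possible if*

$$N\gamma_1^2\to\infty\quad\text{and}\quad\limsup\rho<1,$$

*and only if $N\gamma_1^2\to\infty$ and $\limsup\rho\le1$.*

*Takeaway.* The boundary is the upper branch of the hyperbola

$$(n_a-\operatorname{tr}\Gamma_a^2)(n_b-\operatorname{tr}\Gamma_b^2)=(\operatorname{tr}\Gamma_a\Gamma_b)^2 .$$

Each group has a floor, $\operatorname{tr}\Gamma_c^2$, that data from the other group cannot replace.

### 3.3 What the threshold implies for audits

**Corollary 2 (Optimal budget).** *Let $S=\operatorname{tr}(\Gamma_a+\Gamma_b)^2=\sum_i\gamma_i^{-2}$, and suppose $S\gamma_1^2\to\infty$. For each fixed $\delta\in(0,1)$, some allocation of at most $(1+\delta)S$ examples permits reliable certification, and no allocation of at most $(1-\delta)S$ does.*

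The optimal split is $n_c\approx\operatorname{tr}\Gamma_c(\Gamma_a+\Gamma_b)$, which favors the group with greater curvature.

Since $S\ge d$, certification is expensive. The audit of Jalal et al. uses 20 batches of 64 examples per group, on adapters with over a million parameters. With $n_a=1280$ and $d\ge10^6$, every level-$\alpha$ certifier certifies with probability at most $\alpha+0.013$, whatever the true pair (Appendix A.4).

**Proposition 1 (The plug-in check is suboptimal).** *Let $F_a=I_d$ and $F_b=(1-1/k)e_1e_1^\top$ with $2\le k=o(\sqrt d)$, and let $n_a=n_b=n$. For any fixed $\delta>0$, reliable certification is possible with $n=\lceil(1+\delta)d\rceil$. However, $\Pr(G_a^\top G_a\succ G_b^\top G_b)\to0$ whenever $n\le kd/2$.*

*Takeaway.* Sampling noise pushes the smallest empirical eigenvalue down. An optimal audit has to correct for this.

## 4 From the threshold to a computable certifier

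Put $W_c=G_c^\top G_c$. The certifier abstains if $N\le d$ or $W_a+W_b$ is singular. Otherwise let $x_1\le\dots\le x_d$ be the eigenvalues of $(W_a+W_b)^{-1}(W_a-W_b)$. For $-x_1<y<1$ define

$$
q(y)=n_a-n_b+(N-d)y-\sum_i\frac{1+yx_i}{x_i+y},\qquad
V(y)^2=q'(y)=N-d+\sum_i\frac{1-x_i^2}{(x_i+y)^2}.
$$

**Rule.** Certify if and only if

$$
q(y)\le-\big(5+4/\sqrt\alpha\big)V(y)\quad\text{for some }y\in(-x_1,1).\tag{1}
$$

**Why the rule works.** The condition $y>-x_1$ says that the reweighted difference $(1+y)W_a-(1-y)W_b$ is positive definite. A coordinate with zero contrast would contribute a Schur complement with mean about $q(y)$ and standard deviation $O(V(y))$. Under (1) that complement would very likely be negative. The observed definiteness is therefore evidence that no such coordinate exists.

## 5 Discussion and conclusion

Under Gaussian rows, the sample cost of the definiteness certificate is set by a $2\times2$ matrix of generalized-eigenvalue moments. Better statistics can save a polynomial factor over the plug-in check, and rule (1) attains the limit on such savings.

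**Scope and outlook.** Theorem 2 is proved only for Gaussian rows, which deep-network gradients need not be. Theorem 1 excludes reliable certification but not all power, and we do not treat the window $\rho\to1$. The threshold is sharp for zero defect. For a required margin $\eta>0$, Theorem 1 still applies. Adding $N(0,\eta I)$ noise to the rows of group $b$ makes Theorem 2 apply to $(F_a,F_b+\eta I)$, but the two bounds need not meet.

## A Additional results and proofs

### A.1 The lower bound

Put $\psi(r)=-\log(1-r^2)=\sum_{k\ge1}r^{2k}/k$. Let $\Lambda,\Lambda'$ be the likelihood ratios, against $N(0,I)$, of $n$ samples from the nonsingular laws $N(0,I\pm uu^\top)$ and $N(0,I\pm u'u'^\top)$. If the signs agree, $\|u\|=\|u'\|$ and $|\langle u,u'\rangle|<1$, a Gaussian integral gives

$$
\mathbb E\,\Lambda\Lambda'=\exp\big(\tfrac n2\psi(\langle u,u'\rangle)\big).\tag{2}
$$

**Lemma 1 (Spherical overlap; cf. Amos, 1974).** *If $\omega$ is the inner product of two independent uniform unit vectors in $\mathbb R^m$, $m\ge2$, then for all real $\lambda$,*

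$$\log\mathbb Ee^{\lambda\omega}\le\sup_{|r|<1}\big[\lambda r-\tfrac{m-1}2\psi(r)\big].$$

*Proof.* Both sides are even and vanish at 0, so it suffices to compare derivatives for $\lambda>0$. The right side has derivative $r_\lambda$, the positive root of $(m-1)r=\lambda(1-r^2)$. The left side has derivative $\mu=\mathbb E_\lambda\omega$, the mean under the tilted density proportional to $e^{\lambda r}(1-r^2)^{(m-3)/2}$. Integration by parts gives $(m-1)\mu=\lambda\mathbb E_\lambda(1-\omega^2)\le\lambda(1-\mu^2)$. Hence $\mu\le r_\lambda$. ∎

**Proof of Theorem 1.** Choose coordinates with $F_a=\operatorname{diag}(a_i)$ and $F_b=\operatorname{diag}(b_i)$, so that $F_a-F_b=I$. Both sequences are nonincreasing.

*Step 1: blocks.* Let $m=\lceil8/\delta\rceil$. For $1\le j\le d/m$, block $j$ consists of the coordinates $(j-1)m+1,\dots,jm$. For a unit vector $\lambda=(\lambda_a,\lambda_b)\ge0$ put

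$$c_i(\lambda)=\big(\lambda_aa_i/\sqrt{n_a}+\lambda_bb_i/\sqrt{n_b}\big)^2 .$$

Then $\rho=\max_\lambda\sum_ic_i$. Define $\bar\rho=\max_\lambda m\sum_jc_{jm}$. The $c_i$ are nonincreasing, and $c_1\le\nu_1^2/n_{\min}\le\delta^2/128$. Hence $\bar\rho\ge\rho-m\delta^2/128\ge1+3\delta/4$, and

$$
\tfrac{m-1}m\,\bar\rho\ \ge\ \rho':=1+\delta/2.\tag{3}
$$

*Step 2: a planted violation.* Draw independent uniform unit vectors $w_j$, one supported on each block, and set

$$
u=\sum_j\sqrt{\frac{m\,a_{jm}}{\bar\rho\,n_a}}\,w_j,\qquad
v=\sum_j\sqrt{\frac{m\,b_{jm}}{\bar\rho\,n_b}}\,w_j .
$$

Their norms are deterministic. Since $a_{jm}\ge1$ and $\bar\rho\ge m\sum_ja_{jm}^2/n_a$, we have $\|u\|\le1$. Define

$$F_a'=F_a^{1/2}(I-uu^\top)F_a^{1/2},\qquad F_b'=F_b^{1/2}(I+vv^\top)F_b^{1/2}.$$

Then $F_a'-F_b'=I-EE^\top$, where $E$ has columns $F_a^{1/2}u$ and $F_b^{1/2}v$. On block $j$ we have $a_i\ge a_{jm}$ and $b_i\ge b_{jm}$. So the $\lambda$ attaining $\bar\rho$ satisfies $\|E\lambda\|^2\ge(m/\bar\rho)\sum_jc_{jm}=1$. Thus $F_a'\not\succ F_b'$ for every draw.

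*Step 3: two likelihood ratios.* The observed rows are images under $F_c^{1/2}$ of whitened rows. These are standard Gaussian under the true pair, and we compute likelihood ratios for them. Assume for now that $\|u\|<1$.

Put $h=\max(\|v\|^2,1)$ and $\sigma=\delta/4$. For two independent draws $(u,v)$ and $(u',v')$, put

$$
r_a=\langle u,u'\rangle,\qquad r_b=\langle v,v'\rangle/h,\qquad
I_a=\tfrac12n_a\psi(r_a),\qquad I_b=\tfrac12n_bh^2\psi(r_b).
$$

By (2), the expected product of the two likelihood ratios is $e^{I_a}$ for group $a$. If $h=1$, it is $e^{I_b}$ for group $b$.

If $h>1$ we truncate. Let $R$ be the sum of squares of the whitened group-$b$ rows along $v/\sqrt h$. Multiply the likelihood ratio by the indicator of $R\le(1+\sigma)(1+h)n_b$. Under the planted law, this event fails with probability at most $2/(\sigma^2n_b)\le1/4$.

A spike of size $k\le h$ in the same direction has likelihood ratio $\Lambda_k=(1+k)^{-n_b/2}\exp\frac{kR}{2(1+k)}$. On the truncation event,

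$$\log(\Lambda_h/\Lambda_k)\le\tfrac{n_b}2\big[(1+\sigma)(\tau-1)-\log\tau\big],\qquad\tau=\frac{1+h}{1+k}.$$

Choose $z=(h^2-1)r_b^2$ and $k=h/\sqrt{1+z}$. Then $1\le\tau\le\sqrt{1+z}$ and $\psi(kr_b)=\psi(r_b)+\log(1+z)$. The bracket increases in $\tau\ge1$. Applying (2) to $\Lambda_k$, the logarithm of the expected truncated product is at most

$$
\tfrac{n_b}2\big[\psi(r_b)+2(1+\sigma)(\sqrt{1+z}-1)\big]
\le\tfrac{n_b}2\big[\psi(r_b)+(1+\sigma)z\big]\le(1+\sigma)I_b .
$$

Let $\bar\Lambda$ be the likelihood ratio of both samples, truncated if $h>1$ and averaged over the $w_j$. In either case,

$$\mathbb E\bar\Lambda^2\le\mathbb E\,e^{(1+\sigma)(I_a+I_b)}.\tag{4}$$

*Step 4: the overlaps.* The vector $r=(r_a,r_b)$ is linear in the independent block overlaps $\omega_j=\langle w_j,w_j'\rangle$:

$$r_a=\frac m{\bar\rho n_a}\sum_ja_{jm}\omega_j,\qquad r_b=\frac m{\bar\rho n_bh}\sum_jb_{jm}\omega_j .$$

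In each row the coefficients are nonnegative and sum to at most 1, so this map is an $\ell_\infty$ contraction. The definition of $\bar\rho$ gives the case $k=1$ of

$$n_a|r_a|^{2k}+n_bh^2|r_b|^{2k}\le\frac m{\bar\rho}\sum_j|\omega_j|^{2k}.$$

Both bounds hold for complex $\omega$, so Riesz–Thorin interpolation gives the inequality for every $k\ge1$. Write $I(r)=I_a+I_b$. Summing with weights $1/k$ and using (3) yields $\rho'I(r)\le\frac{m-1}2\sum_j\psi(\omega_j)$. Lemma 1 then gives, for every $\xi\in\mathbb R^2$,

$$\log\mathbb Ee^{\langle\xi,r\rangle}\le\sup_{s\in(-1,1)^2}\big[\langle\xi,s\rangle-\rho'I(s)\big].$$

The function $I$ is convex and even in each coordinate. Chernoff's bound with $\xi=\rho'\nabla I(s)$, applied in each of the four quadrants, gives

$$\Pr(I_a\ge t_a,\ I_b\ge t_b)\le4e^{-\rho'(t_a+t_b)}\qquad(t_a,t_b\ge0).$$

Integrating this tail bound in (4),

$$\mathbb E\bar\Lambda^2\le4\Big(\frac{\rho'}{\rho'-1-\sigma}\Big)^2\le\frac{144}{\delta^2}.$$

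If $\|u\|=1$, then every $a_{jm}=1$ and $v=0$. Replace $u$ by $tu$ and let $t\uparrow1$. The mixtures converge weakly, and their densities obey the same $L^2$ bound. The limiting mixture therefore has a density $\bar\Lambda$ obeying it too.

*Step 5: conclusion.* Let $\mathcal A$ be the event of abstaining. Every planted pair violates definiteness, so $\mathbb E[\bar\Lambda\mathbf 1_{\mathcal A}]\ge1-\frac14-\frac14$. Cauchy–Schwarz gives $\Pr(\mathcal A)\ge\delta^2/576$. ∎

### A.2 Validity of the certifier

Stack $G_a$ above $G_b$ to form $X\in\mathbb R^{N\times d}$, with columns $X_i$. Let $D=\operatorname{diag}(I_{n_a},-I_{n_b})$. For $|y|<1$ put

$$M=D+yI,\qquad H=X^\top MX,\qquad Q=M-MXH^{-1}X^\top M .$$

Then $H\succ0$ exactly when $X$ has full column rank and $y>-x_1$. We write $Q_i,q_i,V_i$ for the quantities computed without column $i$. The Schur complement of that column in $H$ is $\pi_i=X_i^\top Q_iX_i$.

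**Lemma 2 (Schur identities).** *Suppose $N>d$ and $H\succ0$. Then:*

*(a) $\operatorname{tr}Q=q$, $\ \|M^{-1}Q\|_F=V$, and $\operatorname{tr}DQ=yq+(1-y^2)(N-d)$.*

*(b) $\pi_i>0$ and $V_i^2\le2V^2$. Also $Q_i-Q$ is positive semidefinite with trace at most $5V$.*

*(c) $q=n_a-n_b+(N-d)y-\sum_iX_i^\top Q_iDX_i/\pi_i$.*

*Proof.* (a) The matrix $Q$ depends only on the column space of $X$, so take $X^\top X=I$ and $X^\top DX=\operatorname{diag}(x_i)$. Then $H=\operatorname{diag}(x_i+y)$ and $X^\top M^2X=\operatorname{diag}\big((x_i+y)^2+1-x_i^2\big)$. Expanding gives the first two identities. The third follows from $\operatorname{tr}M^{-1}Q=N-d$ and $M^{-1}=(D-yI)/(1-y^2)$.

(b) The $x_i$ are the eigenvalues of $D$ compressed to the column space, so they interlace when a column is deleted. The function $(1-x^2)/(x+y)^2$ is nonnegative and decreasing on $(-y,1]$. Hence $V_i^2\le V^2+1\le2V^2$.

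Positivity of $H$ gives $\pi_i>0$, and block inversion gives $Q_i-Q=Q_iX_iX_i^\top Q_i/\pi_i$. The trace of this rank-one matrix equals its Frobenius norm. Since $\|M\|\le2$, that norm is at most $2V_i+2V\le5V$.

(c) Block inversion also gives $MXH^{-1}e_i=Q_iX_i/\pi_i$. Hence $\operatorname{tr}(M-Q)=\sum_iX_i^\top Q_iMX_i/\pi_i$. Substitute $M=D+yI$. ∎

The certifier is invariant under changes of coordinates, and it always abstains if $F_a+F_b$ is singular. From now on take $F_a=I+\operatorname{diag}(\gamma_i)$ and $F_b=I-\operatorname{diag}(\gamma_i)$. The columns are then independent, with $X_i\sim N(0,\Sigma_i)$ and $\Sigma_i=I+\gamma_iD$.

**Proof of Theorem 2(i).** Suppose $\gamma_1\le0$, and condition on all columns but the first. Let $\mathcal Y$ be the set of $y\in(-1,1)$ at which the remaining principal submatrix of $H$ is positive definite and $q_1\le-\sqrt{8/\alpha}\,V_1$. This set is determined by the conditioning. By Lemma 2(b), if (1) holds at $y$, then $y\in\mathcal Y$ and $\pi_1(y)>0$.

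Fix $y\in\mathcal Y$. By Lemma 2(a), the conditional mean of $\pi_1$ is

$$\operatorname{tr}\Sigma_1Q_1=(1+y\gamma_1)q_1+\gamma_1(1-y^2)(N-d+1)\le(1+y\gamma_1)q_1 .$$

Moreover,

$$\|\Sigma_1M\|\le(1+\gamma_1)(1+y)+(1-\gamma_1)(1-y)=2(1+y\gamma_1).$$

So the conditional variance is at most $2\|\Sigma_1Q_1\|_F^2\le8(1+y\gamma_1)^2V_1^2$. Chebyshev's inequality gives $\Pr(\pi_1(y)>0)\le\alpha$.

Finally, $\pi_1(y)=\min\{v^\top H(y)v:v_1=1\}$ is nondecreasing in $y$. The events $\{\pi_1(y)>0\}$ are therefore nested, and their union over $\mathcal Y$ has probability at most $\alpha$. ∎

### A.3 Power of the certifier

We use the following form of Gordon's inequality. Let $Y_{ij}$ and $Z_{ij}$ be centered Gaussian processes with continuous paths on a product of compact sets. Suppose $\mathbb EY_{ij}Y_{lk}\ge\mathbb EZ_{ij}Z_{lk}$ always, with equality when $i=l$. Then $\min_i\max_jY_{ij}$ stochastically dominates $\min_i\max_jZ_{ij}$.

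**Proof of Theorem 2(ii).** Constants $c,C>0$ depend only on $\delta$, and necessarily $\delta\le\frac12$. Put $\varepsilon=\delta^4\gamma_1/32$. Call an event *negligible* if its probability is at most $C/(\varepsilon^2N)$.

*Step 1: deterministic estimates.* The hypothesis $\mathcal T\preceq(1-\delta)\mathcal N$ gives

$$d\le\sum a_i\le\sum a_i^2\le(1-\delta)n_a,\qquad\sum\nu_i^2\le N,\qquad N-d\ge\delta N .$$

Define $y_*$ by $(N-d)y_*=\sum\nu_i-n_a+n_b$, or equivalently

$$\sum_i(\nu_i+y_*)=n_a(1+y_*)-n_b(1-y_*).\tag{5}$$

Then $(N-d)(1-y_*)=2(n_a-\sum a_i)$ and $(N-d)(1+y_*)=2(n_b+\sum b_i)$. Hence $1-|y_*|\ge2\delta^2$.

Evaluate the matrix inequality at $(1+y_*,1-y_*)$:

$$\sum_i(\nu_i+y_*)^2\le(1-\delta)\big[n_a(1+y_*)^2+n_b(1-y_*)^2\big].$$

The bracket is at least $2\delta N$. Put $K=n_a(1+y_*)+n_b(1-y_*)\le2N$. Subtracting $y_*$ times (5) gives

$$\sum_i\nu_i(\nu_i+y_*)\le K-2\delta^2N.\tag{6}$$

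Put $L=(1-y_*^2)(N-d)\le N$. The definition of $y_*$ gives $L-\sum(\nu_i^2-1)=K-\sum\nu_i(\nu_i+y_*)$. Therefore

$$L\ge2\delta^2N,\qquad\sum_i(\nu_i^2-1)\le(1-2\delta^2)L.\tag{7}$$

*Step 2: outside a negligible event, $x_1+y_*>2\varepsilon$.* Let $\lambda=\delta^2/4$ and $s=\lambda\gamma_1$, and define

$$\Phi(y)=\frac{n_a(1+y)}{1-s}-\frac{n_b(1-y)}{1+s}-\sum_i\frac{\nu_i+y}{1-s\nu_i}.$$

By (5) and (6),

$$
\begin{aligned}
\Phi(y_*)&=s\Big[\frac{n_a(1+y_*)}{1-s}+\frac{n_b(1-y_*)}{1+s}-\sum_i\frac{\nu_i(\nu_i+y_*)}{1-s\nu_i}\Big]\\
&\ge s\Big[\frac K{1+\lambda}-\frac{K-2\delta^2N}{1-\lambda}\Big]\ \ge\ s\delta^2N=8\varepsilon N .
\end{aligned}
$$

The function $\Phi$ is affine with slope at most $2N$. So $\Phi(y)\ge4\varepsilon N$ at $y=y_*-2\varepsilon\in(-1,1)$. We fix this $y$ for the rest of the step.

For a unit vector $v$, put $u=\sqrt{1+y}\,F_a^{1/2}v$ and $u'=\sqrt{1-y}\,F_b^{1/2}v$. Write $G_a=GF_a^{1/2}$ and $G_b=G'F_b^{1/2}$, with $G,G'$ standard Gaussian. Then $H(y)\succ0$ if and only if $\min_v(\|Gu\|-\|G'u'\|)>0$.

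For unit vectors $w\in\mathbb R^{n_a}$ and $w'\in\mathbb R^{n_b}$, define

$$
\begin{aligned}
Y&=w^\top Gu+w'^\top G'u'+z\|u\|+z'\|u'\|,\\
Z&=\|u\|g^\top w+\|u'\|g'^\top w'+f^\top u+f'^\top u',
\end{aligned}
$$

where $z,z',g,g',f,f'$ are independent standard Gaussian scalars and vectors. Mark a second index by tildes. Then

$$
\begin{aligned}
\mathbb EY\tilde Y-\mathbb EZ\tilde Z={}&(1-w^\top\tilde w)\big(\|u\|\|\tilde u\|-u^\top\tilde u\big)\\
&+(1-w'^\top\tilde w')\big(\|u'\|\|\tilde u'\|-u'^\top\tilde u'\big).
\end{aligned}
$$

This is nonnegative and vanishes when $v=\tilde v$. Gordon's inequality thus applies, with the minimum over $(v,w')$ and the maximum over $w$.

Write $f^\top u+f'^\top u'=\zeta^\top v$, where the $\zeta_i\sim N(0,2+2y\gamma_i)$ are independent. We have

$$(1-s)v^\top F_av=(1+s)v^\top F_bv+2\sum_i(\gamma_i-s)v_i^2 .$$

By Cauchy–Schwarz,

$$\min_{w'}\max_wZ=\|u\|\|g\|-\|u'\|\|g'\|+\zeta^\top v\ \ge\ \sqrt{(1-s)v^\top F_av}\;(U_1-U_2),$$

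where

$$U_1^2=\frac{1+y}{1-s}\|g\|^2,\qquad U_2^2=\frac{1-y}{1+s}\|g'\|^2+\sum_i\frac{\zeta_i^2}{2(\gamma_i-s)}.$$

The difference $U_1^2-U_2^2$ has mean $\Phi(y)$ and variance at most $C(N+\sum\nu_i^2)\le CN$. Outside a negligible event, $U_1^2-U_2^2\ge2\varepsilon N$ and $U_1^2\le CN$. Since $v^\top F_av\ge1$, it follows that $\min\max Z\ge c\varepsilon\sqrt N$.

By Gordon's inequality, the same bound holds for $\min\max Y$ outside a negligible event. The terms in $z,z'$ contribute at most $2|z|+2|z'|$, which reaches $c\varepsilon\sqrt N$ only on a negligible event. Hence $H(y_*-2\varepsilon)\succ0$, as claimed.

*Step 3: the event that $H(y_*)\succ0$ and $q(y_*)>\varepsilon V(y_*)^2/2$ is negligible.* Work at $y_*$ and put $\tilde q=\operatorname{tr}DQ=y_*q+L$. Define errors $e_i,e_i'$ by

$$\pi_i=q+\gamma_i\tilde q+e_i,\qquad X_i^\top Q_iDX_i=\tilde q+\gamma_iq+e_i' .$$

Put $\xi_i=\max(|e_i|,|e_i'|)/V$ when $H\succ0$, and $\xi_i=0$ otherwise.

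Each error has two parts. The first is a centered Gaussian quadratic form in $X_i$, whose $L^4$ norm given the other columns is at most $CV_i$. The second comes from replacing $Q_i$ by $Q$ in the conditional mean, and is at most $10V$ in absolute value by Lemma 2(b). As $V\ge V_i/\sqrt2$, we obtain $\mathbb E\xi_i^4\le C$. Consequently

$$\Pr\big(\xi_i>2\delta^4\sqrt{\varepsilon\gamma_iN}\text{ for some }i\big)\le\frac{C\sum\nu_i^2}{\varepsilon^2N^2}\le\frac C{\varepsilon^2N}.$$

Exclude this event, and suppose $q>\varepsilon V^2/2$. By (7) and $1-|y_*|\ge2\delta^2$,

$$
q+\gamma_i\tilde q=(1+y_*\gamma_i)q+\gamma_iL\ \ge\ \delta^2\varepsilon V^2+2\delta^2\gamma_iN\ \ge\ 2\delta^2V\sqrt{\varepsilon\gamma_iN}.
$$

Thus $|e_i|\le\delta^2(q+\gamma_i\tilde q)$, and so $\pi_i\ge(1-\delta^2)\gamma_iL$. Lemma 2(c) and the definition of $y_*$ now give

$$
q=\sum_i\frac{(\nu_i-\gamma_i)q+\nu_ie_i-e_i'}{\pi_i}
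\le\frac{q\sum(\nu_i^2-1)+2V\sum\nu_i^2\xi_i}{(1-\delta^2)L}.
$$

Put $\Xi=N^{-1}\sum\nu_i^2\xi_i$. By (7), the last display implies $\Xi\ge\delta^4q/V\ge c\varepsilon\sqrt N$, where we used $V^2\ge\delta N$. Minkowski's inequality gives $\mathbb E\Xi^2\le C$, so this event is also negligible.

*Step 4: conclusion.* Exclude the negligible events of Steps 2 and 3, and take $y=y_*-\varepsilon$. Then $x_i+y\ge(x_i+y_*)/2>0$, so $V(y)\le2V(y_*)$. Since $q'=V^2$ is nonincreasing,

$$q(y)\le q(y_*)-\varepsilon V(y_*)^2\le-\tfrac\varepsilon2V(y_*)^2\le-\tfrac\varepsilon4\sqrt{\delta N}\,V(y).$$

So (1) holds whenever $\varepsilon\sqrt{\delta N}\ge36/\sqrt\alpha$. When this inequality fails, the claimed probability bound exceeds 1 for a large enough $C_\delta$. ∎

### A.4 Consequences

**Proof of Corollary 1.** For sufficiency, apply Theorem 2 with $\alpha=(N\gamma_1^2)^{-1/2}$.

For necessity, suppose that $N\gamma_1^2$ is bounded along a subsequence, so that $\gamma_1\to0$ there. In the coordinates of Appendix A.1, lower $a_1$ to $b_1=a_1-1$. This destroys definiteness. By (2), the likelihood ratio has second moment $(1-a_1^{-2})^{-n_a/2}$, which is bounded because $a_1^{-1}\le2\gamma_1$. Cauchy–Schwarz then excludes reliable certification. Hence $N\gamma_1^2\to\infty$, and Theorem 1 gives $\limsup\rho\le1$. ∎

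**Proof of Corollary 2.** Let $n_a^*,n_b^*$ be the row sums of $\mathcal T$. They add up to $S$, and $\mathcal T\preceq\operatorname{diag}(n_a^*,n_b^*)$. The allocation $n_c=\lceil n_c^*+\delta S/4\rceil$ has $\rho\le1/(1+\delta/4)$, so Corollary 1 applies.

Conversely, enlarge any allocation of at most $(1-\delta)S$ examples by $\lfloor\delta S/4\rfloor$ per group, which can only help. Evaluating $\mathcal T\preceq\rho\,\mathcal N$ at $(1,1)$ gives $\rho\ge S/N\ge1/(1-\delta/2)$. Corollary 1 excludes reliable certification. ∎

**Proof of Proposition 1.** Here $(a_1,b_1)=(k,k-1)$, and $(a_i,b_i)=(1,0)$ for $i>1$. Thus $\rho\le(d+2k^2)/n$ and $\gamma_1=1/(2k-1)$, and Corollary 1 gives the first claim.

The event $W_a\succ W_b$ is impossible for $n<d$. For $n\ge d$, the Schur complement of the first coordinate identifies it with $\chi^2_{n-d+1}-(1-1/k)\chi^2_n>0$, where the two variables are independent. If $n\le kd/2$, this difference has mean at most $1-d/2$ and variance at most $2kd=o(d^2)$. Chebyshev's inequality finishes the proof. ∎

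**The numerical bound in Section 3.3.** Replace $F_a$ by the singular matrix $F_a^{1/2}(I-uu^\top)F_a^{1/2}$, with $u$ uniform on the unit sphere of $\mathbb R^d$. For two independent draws, $1-\langle u,u'\rangle^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Take $n_a=1280$ and $d\ge10^6$. By (2) and the limiting argument of Appendix A.1, the mixture has second moment at most

$$\prod_{i=1}^{640}\frac{d-2i}{d-1-2i}\le1+6.5\times10^{-4}.$$

Its total variation distance from the true law is therefore at most $\frac12\sqrt{6.5\times10^{-4}}<0.013$. ∎
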